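# Universal consistency and its limits for non-integrated functional depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what non-integrated depths can estimate from independent, identically distributed continuous curves when nothing else is assumed. For real-valued curves, no estimator of the band, half-region or infimal depth is uniformly consistent for all distributions. Nevertheless, the ordinary sample central regions are consistent for every distribution, up to an arbitrarily small change of level (at levels up to 1/2 for the infimal depth). Well-separated medians are consistent as well. For curves in $\mathbb R^d$, $d\ge2$, and the infimal halfspace depth, some depth must be lost, and we find the exact loss. Central regions can be estimated up to a factor $d$ in the level, and no better. The threshold level whose pointwise depth regions can always be approached, uniformly in time, by an estimated curve is $1/\lfloor (d+2)^2/4\rfloor$. For the pointwise sample Tukey median the threshold is only $1/(d(d+1))$.

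*AMS subject classifications:* 62G20, 62G05, 52A35.

*Keywords:* Band depth; Centerpoint; Functional data; Half-region depth; Infimal depth; Universal consistency.

## 1. Introduction: consistency for every distribution

A depth ranks curves from central to outlying. It is mostly used through the objects derived from it: the deepest curve, the central regions and trimmed means. The usual way to justify these is to prove that the sample depth converges uniformly, and to pass from there to level sets and maximizers. See [10], and [17] for a recent instance in finite dimensions.

For depths of integrated type, uniform consistency is known in great generality [19]. The situation is different for the band depth [15], the half-region depth [16] and the infimal depth [18]. Gijbels and Nagy [9] gave counterexamples to the consistency of depths of this type. They proposed an adjusted band depth, and found sufficient conditions on the distribution for the other two. Kuelbs and Zinn [13, 14] also exhibited inconsistent functional depths, and proved consistency of the half-region depth on compact sets for processes smoothed by a random shift.

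Two questions remain. Is the inconsistency a defect of the sample version, which a better estimator would remove? And does it affect the medians and regions for which depth is computed? We answer both.

Section 2 fixes the notation. Section 3 treats real-valued curves. No estimator of any of the three depths is uniformly consistent for all distributions (Theorem 1). However, the derived objects do not need uniform consistency. For every distribution, sample and population regions approximate each other in the uniform norm, once an arbitrarily small change of level is allowed (Theorem 2). For the infimal depth this holds at levels up to 1/2. Replacing uniform convergence by convergence of hypographs is an established idea [1, 3]. What has to be added here is control over the whole function space, in which central regions are typically not compact.

Section 4 treats the infimal halfspace depth of curves in $\mathbb R^d$. Here the inconsistency does affect the derived objects, whichever estimator is used. Central regions lose exactly a factor $d$ in the level (Theorem 3). For medians, suppose that every marginal distribution has a point of depth at least $\beta$, where $\beta\le1/2$, and put

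$$g_d(\beta)=\min_{p\in\{2,\dots,d+1\}}\frac{\max\{\beta,1/p\}}{d+2-p}. \tag{1}$$

One estimator, which does not know $\beta$, approaches the marginal depth regions of every level below $g_d(\beta)$, uniformly in time and for all such distributions. No estimator does so at any level above $g_d(\beta)$ (Theorem 5). The function $g_d$ is non-decreasing, with $g_d(1/2)=1/(2d)$ and smallest value

$$\kappa_d=g_d\Big(\frac1{d+1}\Big)=\frac1{\lfloor (d+2)^2/4\rfloor}.$$

The thresholds that hold for all distributions compare as follows.

| $d$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| Depth that always exists [20] | 1/2 | 1/3 | 1/4 | 1/5 | 1/11 |
| Best estimator | 1/2 | 1/4 | 1/6 | 1/9 | 1/36 |
| Pointwise sample Tukey median | 1/2 | 1/6 | 1/12 | 1/20 | 1/110 |

The optimal estimator rests on a centerpoint theorem that tolerates perturbations of the measure (Theorem 4), proved in the Appendix. Section 5 discusses the scope of the results.

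## 2. Preliminaries and notations

We give $\mathbb R^d$ the maximum norm $|\cdot|$. The space $\mathcal C_d$ of continuous maps $[0,1]\to\mathbb R^d$ has the norm $\|x\|=\sup_t|x(t)|$. In both spaces $\mathrm d(z,A)$ is the distance from a point to a set, $\mathrm d(z,\emptyset)=\infty$, and $A^r=\{z:\mathrm d(z,A)\le r\}$. Inequalities between real functions are pointwise.

Let $X,X_1,X_2,\dots$ be independent with distribution $P$ on $\mathcal C_d$, and let $P_n$ be the empirical measure. Their marginals at time $t$ are $P_t$ and $P_{n,t}$. An *estimator* is any sequence of functions of the sample. We only require the quantities that we evaluate to be Borel functions of the sample. These are its value at a fixed argument or, for a set, its distance from a fixed point.

Halfspaces are always closed. For a probability measure $Q$ on $\mathbb R^d$, the halfspace depth [7] and its regions are

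$$HD(z;Q)=\inf\{Q(H):H\text{ a halfspace},\ z\in H\},\qquad T_\alpha(Q)=\{z:HD(z;Q)\ge\alpha\}.$$

For $\alpha>0$ we have the standard representation

$$T_\alpha(Q)=\bigcap\{H:H\text{ a halfspace},\ Q(H)>1-\alpha\}. \tag{2}$$

By Rado's theorem [20], $T_\alpha(Q)\neq\emptyset$ for $\alpha\le1/(d+1)$. We use two more facts.

**(S)** For a non-empty closed convex set $C$, we have $z\in C^r$ if and only if $z\in H^r$ for every halfspace $H\supset C$. In particular, $T_\alpha(Q)\subset C$ whenever $Q(C)>1-\alpha$.

**(H)** Suppose that $T_\alpha(Q)\ne\emptyset$, and that $z\in K^r$ for every intersection $K$ of at most $d$ halfspaces from (2). Then $z\in T_\alpha(Q)^r$.

The first is the separation theorem. The second is Helly's theorem, applied to those halfspaces and the compact ball of radius $r$ around $z$.

The infimal depth is

$$ID(x;P)=\inf_t HD(x(t);P_t).$$

For $d=1$ and a fixed $J\ge2$, the half-region depth and the band depth are

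$$HR(x;P)=\min\{\mathbb P(X\le x),\mathbb P(X\ge x)\},$$

$$BD(x;P)=\frac1{J-1}\sum_{j=2}^J\mathbb P\Big(\min_{i\le j}X_i\le x\le\max_{i\le j}X_i\Big).$$

We also write $ID^*=\min\{ID,1/2\}$. For a depth $D$, we abbreviate $D(x;P)$ to $D(x)$. Its sample version $D_n$ is $D(\cdot;P_n)$, except that for $BD$ we use the usual U-statistic.

## 3. Real-valued curves

### 3.1. The depth function cannot be estimated uniformly

All our counterexamples use the same ingredients. Let $t_i=2^{-i}$. Choose $C^\infty$ functions $\varphi_i\ge0$ with disjoint supports and $\varphi_i(t_i)>0$, whose derivatives of orders $0,\dots,i$ are bounded by $2^{-i}$. Then $\sum_i c_i\varphi_i$ is $C^\infty$ for every bounded sequence $(c_i)$. Let $\xi_1,\xi_2,\dots$ be independent variables with values in $\{0,1\}$ and

$$\mathbb P(\xi_i=0)=e_i=1/\log(i+2).$$

The next lemma is a randomization argument in the manner of Devroye and Györfi [5].

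**Lemma 1.** *Let $\mathcal A$ be a finite set of integers and let $U$ be independent of $(\xi_i)$. For $a\in\mathcal A^{\mathbb N}$ let $P^a$ be the law of $\Psi(U,a_1\xi_1,a_2\xi_2,\dots)$, where $\Psi$ is a measurable map into $\mathcal C_d$. For each $n$ and $i$ let $F_{n,i}(b)$, $b\in\mathcal A$, be Borel sets covering $\mathcal C_d^n$. Then there is an $a$ such that, almost surely under $P^a$, for every $n$,*

$$(X_1,\dots,X_n)\in F_{n,i}(a_i)\quad\text{for infinitely many } i.$$

*Proof.* Draw the $a_i$ independently and uniformly from $\mathcal A$. Generate the sample from independent copies of $(U,\xi_1,\xi_2,\dots)$. Let $I_n$ be the set of indices $i$ for which $\xi_i=0$ in each of the first $n$ copies. Since $\sum_ie_i^n=\infty$, this set is almost surely infinite.

Condition on those $n$ copies and on $(a_i)_{i\notin I_n}$. The sample is then fixed, while the $a_i$, $i\in I_n$, are still independent and uniform. Each of them satisfies the displayed relation with probability at least $1/|\mathcal A|$, so infinitely many do. Intersect over $n$ and apply Fubini's theorem. ∎

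**Theorem 1.** *Let $d=1$ and let $D$ be $BD$, $HR$, $ID$ or $ID^*$. For every estimator $\hat D_n$ there is a distribution $P$ with $C^\infty$ paths such that, almost surely,*

$$\sup_{i}|\hat D_n(2\varphi_i)-D(2\varphi_i;P)|\ge1/4\quad\text{for all } n.$$

The functions $2\varphi_i$ converge to zero, so the failure occurs on a fixed compact set.

*Proof.* Let $U$ be a symmetric random sign, $\mathcal A=\{0,1\}$, and

$$X=U\sum_i(1+2a_i\xi_i)\varphi_i.$$

If $a_i=0$, every path is strictly below $2\varphi_i$ at $t_i$, and $D(2\varphi_i)=0$. If $a_i=1$, then $X\le2\varphi_i$ when $U=-1$, and $X\ge2\varphi_i$ when $U=\xi_i=1$. This gives $D(2\varphi_i)\ge(1-e_i)/2$ for each of the depths. Apply Lemma 1 with $F_{n,i}(0)=\{\hat D_n(2\varphi_i)\ge1/4\}$ and $F_{n,i}(1)$ its complement, and recall that $e_i\to0$. ∎

### 3.2. Consistency of central regions and medians

Write $R_\alpha=\{x\in\mathcal C_1:D(x)\ge\alpha\}$ and $R_{n,\alpha}=\{x\in\mathcal C_1:D_n(x)\ge\alpha\}$.

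**Theorem 2.** *Let $D$ be $BD$, $HR$ or $ID^*$, and let $P$ be any distribution on $\mathcal C_1$. Almost surely, for every $\varepsilon>0$ and all large $n$,*

$$R_\alpha\subset(R_{n,\alpha-\varepsilon})^\varepsilon\quad\text{and}\quad R_{n,\alpha}\subset(R_{\alpha-\varepsilon})^\varepsilon\qquad\text{for all }\alpha. \tag{3}$$

*Proof.* It suffices to treat a fixed $\varepsilon\in(0,1)$. Put $\eta=\varepsilon/(5J)$. By tightness and the Arzelà–Ascoli theorem, there are $M<\infty$ and a modulus of continuity $\omega$ such that

$$\mathcal K=\{f:\|f\|\le M,\ |f(s)-f(t)|\le\omega(|s-t|)\text{ for all }s,t\}$$

has $P(\mathcal K)>1-\eta$. Almost surely $P_n(\mathcal K)>1-\eta$ for large $n$, which we assume from now on. The set $\mathcal K$ is compact, and it contains the pointwise supremum and infimum of each of its non-empty subsets.

For $f\le g$, *clipping* $x$ to $[f,g]$ means replacing it by $y=\min\{\max\{x,f\},g\}$. If $f\le x+\varepsilon$ and $g\ge x-\varepsilon$, then $\|y-x\|\le\varepsilon$.

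*Step 1: reduction to a compact set for $BD$ and $HR$.* Extend the depths to arbitrary pairs of continuous functions by

$$HR(f,g)=\min\{\mathbb P(X\le f),\mathbb P(X\ge g)\},$$

$$BD(f,g)=\frac1{J-1}\sum_{j=2}^J\mathbb P\Big(\min_{i\le j}X_i\le f,\ g\le\max_{i\le j}X_i\Big),$$

and extend $D_n$ likewise. If $f\le y\le g$, then $D(y)\ge D(f,g)$ and $D_n(y)\ge D_n(f,g)$.

Let $\Lambda=\{(f,g)\in\mathcal K^2:f\le g\}$. We claim that if $D(x)>\varepsilon$, there is $(f,g)\in\Lambda$ with

$$f\le x\le g,\qquad D(f,g)\ge D(x)-\varepsilon/3, \tag{4}$$

and that the same holds for $D_n$.

Indeed, discard the curves outside $\mathcal K$ and the tuples containing such a curve. This lowers each probability or proportion in the definition of the depth by at most $J\eta<\varepsilon/3$. The curves and band edges that remain belong to $\mathcal K$. Hence $\mathcal K$ has elements below $x$ and elements above $x$. Let $f$ be the largest of the former and $g$ the smallest of the latter. Every remaining curve or band that was counted for $x$ is counted for $(f,g)$, which proves (4).

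Functions of depth at most $\varepsilon$ satisfy the inclusions trivially, so (4) covers all the cases that matter.

*Step 2: the first inclusion.* The set of triples $(f,g,D(f,g))$, $(f,g)\in\Lambda$, is totally bounded. Choose a finite $\varepsilon/3$-net in it. By the strong law, for U-statistics in the case of $BD$, eventually $D_n(f',g')\ge D(f',g')-\varepsilon/3$ for all pairs of the net.

Given $x$, take $(f,g)$ from (4), and a pair $(f',g')$ of the net whose triple is within $\varepsilon/3$ of that of $(f,g)$. Clipping $x$ to $[f',g']$ gives $y$ with $\|y-x\|\le\varepsilon$ and

$$D_n(y)\ge D_n(f',g')\ge D(x)-\varepsilon.$$

*Step 3: the second inclusion.* For each $(f',g')\in\Lambda$, we have $D(f'+r,g'-r)\downarrow D(f',g')$ as $r\downarrow0$. Choose $r\in(0,\varepsilon)$, depending on the pair, for which the difference is at most $\varepsilon/3$. Finitely many of the open balls with these centers and radii cover $\Lambda$. By the strong law, eventually

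$$D_n(f'+r,g'-r)\le D(f',g')+2\varepsilon/3$$

for all of them.

Given $x$, take $(f,g)$ from the sample form of (4), and a ball of the cover containing it. Clipping $x$ to $[f',g']$ gives $y$ with $\|y-x\|\le\varepsilon$ and

$$D_n(x)-\varepsilon/3\le D_n(f,g)\le D_n(f'+r,g'-r)\le D(y)+2\varepsilon/3.$$

*Step 4: the infimal depth.* Let $\tilde P=P(\cdot\mid\mathcal K)$. It differs from $P$ by at most $\eta$ on every Borel set. Choose a finite grid such that each $t$ has a grid point $s$ with $\omega(|s-t|)\le\varepsilon/2$. Let $\mu,\nu$ be any two of $P,P_n,\tilde P$. By the classical Glivenko–Cantelli theorem, eventually $|\mu_s(H)-\nu_s(H)|\le2\eta$ for all grid points $s$ and half-lines $H$. Consequently, for all $t$ and $H$,

$$\mu_t(H)\le\mu_s(H^{\varepsilon/2})+\eta\le\nu_s(H^{\varepsilon/2})+3\eta\le\nu_t(H^\varepsilon)+4\eta. \tag{5}$$

Let $\nu$ be $P_n$ or $\tilde P$, and suppose that $\gamma=ID^*(x;\mu)-4\eta$ is positive. The quantile curves

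$$f(t)=\min\{u:\nu_t((-\infty,u])\ge\gamma\},\qquad g(t)=\max\{u:\nu_t([u,\infty))\ge\gamma\}$$

are continuous, because $\nu$ is carried by an equicontinuous set. They satisfy $f\le g$, because $\gamma\le1/2$. By (5), $f\le x+\varepsilon$ and $g\ge x-\varepsilon$. Clipping gives $y$ with $\|y-x\|\le\varepsilon$ and $ID^*(y;\nu)\ge\gamma$.

The choice $(\mu,\nu)=(P,P_n)$ proves the first inclusion. The choice $(P_n,\tilde P)$ proves the second, since $ID^*(y;P)\ge ID^*(y;\tilde P)-\eta$. ∎

**Corollary 1.** *In the setting of Theorem 2, the following hold almost surely.*

*(i) $\sup D_n\to\sup D$.*

*(ii) $R_{n,\alpha}\to R_\alpha$ in the Hausdorff distance at every $\alpha\in(0,\sup D)$ where $\alpha\mapsto R_\alpha$ is continuous in that distance.*

*(iii) If $D_n(x_n)-\sup D_n\to0$, then $\mathrm d(x_n,R_\alpha)\to0$ for all $\alpha<\sup D$.*

*(iv) Suppose that $x^*$ is a well-separated maximum, that is, $\sup_{\|x-x^*\|>r}D(x)<D(x^*)$ for all $r>0$. Then every sequence as in (iii) converges uniformly to $x^*$. This also holds for $D=ID$.*

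*Proof.* Part (i) is immediate from (3). For (ii), use $R_{n,\alpha}\subset(R_{\alpha-\varepsilon})^\varepsilon$ and $R_{\alpha+\varepsilon}\subset(R_{n,\alpha})^\varepsilon$. Part (iii) follows from (i) and (3), and it implies (iv).

For $ID$, note that if $ID(x^*)>1/2$, every other function has depth at most $1-ID(x^*)$. So a well-separated maximum of $ID$ is always one of $ID^*$. Near-maximizers of $ID_n$ are also near-maximizers of $ID_n^*$. ∎

The truncation at 1/2 in Theorem 2 is necessary. Let $X=\sum_iY_i\varphi_i$, where the $Y_i$ are independent, equal to zero with probability 0.9, and otherwise uniform on $[-1,1]$. Then $ID(0)=0.95$. Almost surely the $n$ sample values are distinct at some $t_i$, so $\sup ID_n\le\lceil n/2\rceil/n$.

### 3.3. L-statistics

Trimmed means use the depth only at the observed curves, and standard arguments suffice for them.

**Proposition 1.** *Let $D$ be $BD$, $HR$ or $ID$. For $ID$, take the infimum in $D_n$ over $t\in\{0,1/n,\dots,1\}$ only. Let $W:\mathbb R\to[0,1]$ be non-decreasing and almost surely continuous at $D(X)$. If $\mathbb E\|X\|<\infty$ and $\mathbb EW(D(X))>0$, then almost surely, in the uniform norm,*

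$$\frac{\sum_{i\le n}W(D_n(X_i))X_i}{\sum_{i\le n}W(D_n(X_i))}\to\frac{\mathbb E[W(D(X))X]}{\mathbb EW(D(X))}.$$

*Proof.* For $ID$ let $D^{(n)}$ be the population depth on the grid, and otherwise let $D^{(n)}=D$. Then $D^{(n)}\to D$ pointwise, because $t\mapsto HD(x(t);P_t)$ is upper semicontinuous.

Removing $X_i$ from the sample changes $D_n(X_i)$ by at most $J/n$. Condition on $X_i$ and apply Hoeffding's inequalities for means and U-statistics [11]. A union bound over $i$ and the grid gives $\max_{i\le n}|D_n(X_i)-D^{(n)}(X_i)|\to0$ almost surely.

Put $r_k=1/k+\sup_{n\ge k}|D^{(n)}-D|$ and $V_k=W(D+r_k)-W(D-r_k)$. For each $k$,

$$\limsup_n\frac1n\sum_{i\le n}|W(D_n(X_i))-W(D(X_i))|(1+\|X_i\|)\le\mathbb E[V_k(X)(1+\|X\|)].$$

The right side tends to zero by dominated convergence. The strong law in $\mathcal C_1$ finishes the proof. ∎

## 4. Vector-valued curves

A function $x$ has $ID(x;P)\ge\alpha$ exactly when $x(t)\in T_\alpha(P_t)$ for all $t$. We therefore describe the central region by the family $(T_\alpha(P_t))_t$, and measure the error of a curve by

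$$\Delta_\alpha(x;P)=\sup_t\mathrm d\big(x(t),T_\alpha(P_t)\big).$$

This is the uniform distance from $x$ to the set of all functions, continuous or not, of infimal depth at least $\alpha$. The largest available depth, truncated at 1/2, is

$$\beta(P)=\min\Big\{\tfrac12,\ \inf_t\max_zHD(z;P_t)\Big\}\ge\frac1{d+1}.$$

### 4.1. A counterexample

Fix $p\in\{2,\dots,d+1\}$ and $q=d+2-p$, so that $\mathbb R^d=\mathbb R^{p-1}\times\mathbb R^{q-1}$. Take affinely independent points $v_1,\dots,v_p$ in the first factor and $w_1,\dots,w_q$ in the second. Put

$$G_b=\operatorname{conv}\{v_{b'}:b'\ne b\}\times\mathbb R^{q-1}.$$

The facets of a simplex have no common point. After dilating the $v_b$ we may thus assume that

$$\max_b\mathrm d(z,G_b)\ge1\quad\text{for all } z\in\mathbb R^d. \tag{6}$$

For $p=2$ we take $v_1=0$ and $v_2=2$.

Let $A$ take the values $1,\dots,p$ with probabilities $\pi_1,\dots,\pi_p$, and let $B$ be uniform on $\{1,\dots,q\}$. Let $(L_i)$ be random labels in $\{0,\dots,p\}$. Assume that $A$, $B$ and $(L_i)$ are independent, and define

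$$X(t)=\Big(v_A,\ \sum_i\mathbf 1\{A=L_i\}\,\varphi_i(t)\,w_B\Big). \tag{7}$$

The paths are $C^\infty$. Near $t_i$, the group with label $L_i$ splits into $q$ parts that stay very close together. This small movement expels the depth region from the whole simplex except one facet.

**Lemma 2.** *Let $b\ge1$. If $\mathbb P(L_i=b)\ge1-e_i$ and $\alpha>\pi_b/q+e_i$, then $T_\alpha(P_{t_i})\subset G_b$.*

*Proof.* Write $h=\varphi_i(t_i)$. For $c\le q$, let $C_c$ be the convex hull of the points $(v_{b'},0)$, $b'\ne b$, and $(v_b,hw_{c'})$, $c'\ne c$. Its probability is at least $1-e_i-\pi_b/q$, so it contains $T_\alpha(P_{t_i})$ by (S).

Let $(y,y')$ lie in every $C_c$, and let $\lambda$ be the barycentric coordinate of $y$ at $v_b$. If $\lambda>0$, then $y'/(\lambda h)\in\operatorname{conv}\{w_{c'}:c'\ne c\}$ for every $c$, which is impossible. Hence $\lambda=0$. ∎

A natural functional median is the curve of pointwise sample Tukey medians, that is, of maximizers of $HD(\cdot;P_{n,t})$; compare [4].

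**Example 1.** Let $d\ge2$ and $\alpha>1/(d(d+1))$. In (7) take $p=2$, $L_i=1+\xi_i$, and

$$1/(d+1)<\pi_2<\min\{1/2,\,d\alpha\}.$$

After omitting finitely many $\varphi_i$, every marginal has an atom of mass at least 1/2 at the origin. Thus $\beta(P)=1/2$. By Lemma 2, $T_\alpha(P_{t_i})\subset\{0\}\times\mathbb R^{d-1}$ for large $i$.

For infinitely many $i$, all $n$ observations have $\xi_i=0$. Then $P_{n,t_i}$ is carried by the $d+1$ affinely independent points $(2,0)$ and $(0,\varphi_i(t_i)w_c)$, $c\le d$. Their weights do not depend on $i$, and they converge to $\pi_2$ and $\pi_1/d<\pi_2$, respectively.

For a measure on the vertices of a simplex, a strictly heaviest vertex is the unique deepest point. Indeed, any other point of the simplex has a positive barycentric coordinate at some lighter vertex, and so lies in a halfspace containing that vertex only. Hence, almost surely for large $n$, every curve $x_n$ of pointwise sample Tukey medians has $\Delta_\alpha(x_n;P)\ge2$.

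### 4.2. Central regions

Our estimators use the marginals on the grid $\{0,1/n,\dots,1\}$, and one statistic that measures oscillation between grid points. Let

$$\omega_n(x)=\max_{|s-t|\le1/n}|x(s)-x(t)|,\qquad\delta_n=\min\{\delta\ge0:P_n(\omega_n>\delta)\le\delta\}.$$

Then $\delta_n\to0$ almost surely. To see this, given $\varepsilon>0$, choose $k$ with $P(\omega_k>\varepsilon)<\varepsilon$. Eventually $P_n(\omega_n>\varepsilon)\le P_n(\omega_k>\varepsilon)<\varepsilon$.

Consider the sets $K^r$, where $r\ge0$ and $K$ is an intersection of at most $d$ halfspaces. By Fourier–Motzkin elimination, they are polyhedra defined by a number of inequalities bounded in terms of $d$. So they form a Vapnik–Chervonenkis class. For a class of dimension $V$, the uniform deviation of the empirical measure exceeds $\eta$ with probability at most $8(n+1)^Ve^{-n\eta^2/32}$ [6, Chapters 12–13].

Hence there is a constant $c_d\ge1$ with the following property. For $\eta_n=c_d\sqrt{(\log n)/n}$ and $n\ge2$, there is an event $E_n$ of probability at least $1-n^{-2}$ on which

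- $|P_{n,s}(K^r)-P_s(K^r)|\le\eta_n$ for all such sets and all grid points $s$, and
- $|P_n(\omega_n>r)-P(\omega_n>r)|\le\eta_n$ for all $r$.

Put $\rho_n=\delta_n+2\eta_n$. On $E_n$ we have $P(\omega_n>\delta_n)\le\delta_n+\eta_n$. Therefore, for every grid point $s$, every $t$ with $|t-s|\le1/n$, and every $K$ as above,

$$P_{n,s}(K^{\delta_n})\ge P_t(K)-\rho_n,\qquad P_t(K^{\delta_n})\ge P_{n,s}(K)-\rho_n. \tag{8}$$

Almost surely, $E_n$ holds for all large $n$ and $\rho_n\to0$.

With $s=\lfloor nt\rfloor/n$, define

$$\hat T_{n,\beta}(t)=\bigcap\{H^{\delta_n}:H\text{ a halfspace},\ P_{n,s}(H)>1-\beta+\rho_n\}.$$

**Theorem 3.** *Let $0<\beta\le1/2$.*

*(i) For every $P$ on $\mathcal C_d$, on the event $E_n$,*

$$T_\beta(P_t)\subset\hat T_{n,\beta}(t)\subset T_{(\beta-2\rho_n)/d}(P_t)^{2\delta_n}\quad\text{for all } t.$$

*(ii) For every estimator $\hat S_n(t)$ with closed sets as values, there is a $P$ with $C^\infty$ paths for which the following holds almost surely. For every $n$ and every $\alpha>\beta/d$, at least one of the inclusions*

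$$T_\beta(P_t)\subset\hat S_n(t)^{1/2},\qquad\hat S_n(t)\subset T_\alpha(P_t)^{1/2}$$

*fails at some $t$.*

In particular, for $d\ge2$ no estimator of the regions $T_\beta(P_t)$ is Hausdorff consistent, uniformly in $t$, for all $P$.

*Proof.* (i) If $P_{n,s}(H)>1-\beta+\rho_n$, then $P_t(H^{\delta_n})>1-\beta$ by (8). The first inclusion follows from (2).

For the second, we may assume that $\alpha=(\beta-2\rho_n)/d$ is positive. Let $z\in\hat T_{n,\beta}(t)$, and let $K$ be an intersection of at most $d$ halfspaces, each of $P_t$-probability greater than $1-\alpha$. Every halfspace $H\supset K$ satisfies

$$P_{n,s}(H^{\delta_n})>1-d\alpha-\rho_n=1-\beta+\rho_n,$$

so $z\in H^{2\delta_n}$. By (S), $z\in K^{2\delta_n}$. Since $\alpha\le1/(d+1)$, the region $T_\alpha(P_t)$ is non-empty, and (H) applies.

(ii) Use (7) with $p=2$, $\pi_2=\beta$ and $L_i=a_i\xi_i$, where $a_i\in\{0,2\}$. Let $z^*=(2,0)$. If $a_i=0$, then $z^*$ is an atom of $P_{t_i}$ of mass $\beta$, so $z^*\in T_\beta(P_{t_i})$. If $a_i=2$ and $i$ is large, then $\mathrm d(z^*,T_\alpha(P_{t_i}))\ge2$ by Lemma 2. Apply Lemma 1 with $F_{n,i}(0)=\{\mathrm d(z^*,\hat S_n(t_i))>1/2\}$ and $F_{n,i}(2)$ its complement. ∎

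**Remark 1.** Since $P_{n,t}(H^{\delta_n})\ge P_{n,s}(H)-\delta_n$, we have $T_\beta(P_{n,t})\subset\hat T_{n,\beta}(t)$. Take $\beta=1/(d+1)$. Then every curve $x_n$ of pointwise sample Tukey medians satisfies $\Delta_\alpha(x_n;P)\to0$ almost surely, for all $P$ and all $\alpha<1/(d(d+1))$. By Example 1 this threshold is exact for $d\ge2$, even among distributions with $\beta(P)=1/2$.

### 4.3. Medians

To improve on the Tukey median, we look for a point that remains near the depth region after any small displacement of the data.

Let $Q$ be a probability measure on $\mathbb R^d$, $\gamma>0$ and $\delta\ge0$. Call a family $H_1,\dots,H_k$ of $k\le d$ halfspaces *admissible* if

$$Q\Big(\big(\textstyle\bigcap_{i\in I}H_i\big)^\delta\Big)>1-\gamma|I|\quad\text{for all non-empty } I\subset\{1,\dots,k\}.$$

Let $Z_\gamma(Q,\delta)$ be the set of points within distance $2^{d+2}\delta$ of the intersection of every admissible family. It is closed and convex, and $Z_\gamma(Q,0)=T_\gamma(Q)$. The following geometric result is the main step.

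**Theorem 4.** *Let $0\le b\le1/2$. Suppose that some point $z_0$ is within distance $\delta$ of every closed convex set $C$ with $Q(C)>1-b$. Then $Z_\gamma(Q,\delta)\ne\emptyset$ for $0<\gamma\le g_d(b)$. In particular, taking $b=0$, the set $Z_{\kappa_d}(Q,\delta)$ is non-empty for all $Q$ and $\delta$.*

The proof is in the Appendix.

Let $n\ge1/\kappa_d$. At each grid point $s$, let $\gamma_s$ be the largest $\gamma\in\{1/n,2/n,\dots,1\}$ for which $Z_\gamma(P_{n,s},\delta_n)$ is non-empty. Let $m_n(s)$ be the point of least Euclidean norm in that set. Extend $m_n$ to $[0,1]$ by linear interpolation.

By the Tarski–Seidenberg theorem, $m_n(s)$ is a semialgebraic function of $X_1(s),\dots,X_n(s)$ and $\delta_n$. So $m_n$ is an estimator with values in $\mathcal C_d$.

**Theorem 5.** *(i) For every $P$ on $\mathcal C_d$ and every $n\ge1/\kappa_d$, with probability at least $1-n^{-2}$,*

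$$\Delta_{g_d(\beta(P))-3\rho_n}(m_n;P)\le2^{d+2}\delta_n.$$

*Consequently, almost surely $\Delta_\alpha(m_n;P)\to0$ for all $\alpha<g_d(\beta(P))$, and in particular for all $\alpha<\kappa_d$.*

*(ii) Let $0<\beta\le1/2$, and let $\hat m_n$ be any estimator of a curve, continuous or not. There is a $P$ with $C^\infty$ paths and $\beta(P)\ge\beta$ such that, almost surely,*

$$\Delta_\alpha(\hat m_n;P)\ge1\quad\text{for all } n\text{ and all }\alpha>g_d(\beta).$$

*Proof.* (i) Work on $E_n$. Write $\beta=\beta(P)$ and $\alpha=g_d(\beta)-3\rho_n$. We may assume $\alpha>0$. The term $p=d+1$ in (1) shows that $g_d(\beta)\le\beta$. Hence $T_\alpha(P_t)\neq\emptyset$ for all $t$, and $b=\beta-\rho_n$ is positive.

Fix $t$ and a grid point $s$ with $|t-s|\le1/n$, and choose $z_0\in T_\beta(P_t)$. Let $C$ be closed and convex with $P_{n,s}(C)>1-b$. By (8), every halfspace $H\supset C$ has $P_t(H^{\delta_n})>1-\beta$, so $z_0\in H^{\delta_n}$. By (S), $z_0\in C^{\delta_n}$.

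Theorem 4 therefore applies to $P_{n,s}$. Since $g_d$ is 1-Lipschitz and $1/n\le\rho_n$,

$$\gamma_s\ge g_d(b)-1/n\ge\alpha+\rho_n.$$

Now take at most $d$ halfspaces $H_i$ with $P_t(H_i)>1-\alpha$. By (8), for every non-empty $I$,

$$P_{n,s}\Big(\big(\textstyle\bigcap_{i\in I}H_i\big)^{\delta_n}\Big)>1-\alpha|I|-\rho_n\ge1-\gamma_s|I|.$$

The family is admissible, so $m_n(s)$ is within $2^{d+2}\delta_n$ of its intersection. By (H), $m_n(s)$ is within the same distance of $T_\alpha(P_t)$. This holds for both endpoints $s$ of a grid interval containing $t$. By convexity it holds for $m_n(t)$.

The almost sure statement follows from the Borel–Cantelli lemma, since $\delta_n$ and $\rho_n$ tend to zero.

(ii) Let $p$ attain the minimum in (1). We choose the probabilities $\pi_b$ as follows.

- If $\beta\le1/p$, put $\pi_b=1/p$ for all $b$.
- If $\beta>1/p$, then $p\ge3$. Moreover $(p-1)\beta<1$, since otherwise $p-1$ would give a smaller value in (1). Put $\pi_1=\dots=\pi_{p-1}=\beta$ and $\pi_p=1-(p-1)\beta$.

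In both cases $\pi_b/q\le g_d(\beta)$ for all $b$, and at least two of the $\pi_b$ are at least $\beta$.

Use (7) with $L_i=a_i\xi_i$, where $a_i\in\{1,\dots,p\}$. At any given time at most one group can be split. So every marginal has an atom of mass at least $\beta$, and $\beta(P)\ge\beta$.

By (6), the sets $F_{n,i}(b)=\{\mathrm d(\hat m_n(t_i),G_b)\ge1\}$ cover the sample space. Lemma 1 gives an $a$ for which, almost surely and for every $n$, we have $\mathrm d(\hat m_n(t_i),G_{a_i})\ge1$ for infinitely many $i$. If $\alpha>g_d(\beta)$, Lemma 2 gives $T_\alpha(P_{t_i})\subset G_{a_i}$ for all large $i$. ∎

## 5. Discussion

The distributions in (7) have atoms, but the threshold $\kappa_d$ also governs finite-sample guarantees for regular distributions. If the paths are $L$-Lipschitz, then $\delta_n\le L/n$, so Theorem 5(i) is uniform over that class.

Conversely, fix $n$, an estimator and $\alpha>\kappa_d$. Take the construction of Theorem 5(ii) with $\beta=1/(d+1)$, and add an independent $N(0,\sigma^2I)$ vector to each curve. All marginals now have smooth positive densities. Choose $i_0$ with $\kappa_d+e_{i_0}<\alpha$, and then $i_1$ with

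$$\prod_{i=i_0}^{i_1}(1-e_i^n/p)\le0.01.$$

The halfspace depth is jointly upper semicontinuous in the point and the measure. So for small $\sigma$, the regions $T_\alpha(P_{t_i})$, $i_0\le i\le i_1$, lie within distance 1/2 of $G_{a_i}$, for every $a$. The proof of Lemma 1 then gives an $a$ for which $\Delta_\alpha\ge1/2$ with probability at least 0.99. Thus conditions that restore pointwise-in-$P$ consistency by merely requiring smooth marginals do not raise the level that can be guaranteed uniformly in $P$.

Some matters are not settled here. Theorem 2 gives no rate. Theorems 3 and 5 leave open the boundary levels $\alpha=\beta/d$ and $\alpha=g_d(\beta)$. Theorem 5 controls the distance from $m_n$ to the central region, and does not assert that $m_n$ converges to a single curve. Finally, we have not tried to optimize the factor $2^{d+2}$ or to compute $m_n$ efficiently.

## Appendix. Proof of Theorem 4

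We pass to a dual certificate and reduce its support. Reductions of this kind are used for Whitney extension and selection problems by Bierstone and Milman [2] and by Jiang, Luli and O'Neill [12]. For Lipschitz selection, the sharp number of constraints is $2^d$ [8]. Here the constraints are grouped at only two levels, and the number is quadratic in $d$.

*Step 1: a certificate.* Put $r=2^{d+2}\delta$. The term $p=2$ in (1) gives $\gamma d\le1/2$, so every admissible family has a non-empty intersection $K$. The sets $K^r$ are closed and convex. Finitely many of them have a bounded intersection, because each halfspace $\{\pm y_j\le M\}$ is admissible on its own for large $M$. By Helly's theorem it suffices to show that any $d+1$ of them, $K_1^r,\dots,K_{d+1}^r$, have a common point.

Suppose that they do not. Write the halfspaces of the $j$-th family as $\{y:\langle u_{ji},y\rangle\le c_{ji}\}$. The linear system

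$$\langle u_{ji},z+h_j\rangle\le c_{ji},\qquad|h_j|\le r,$$

in the unknowns $z,h_1,\dots,h_{d+1}$ has no solution. By Farkas' lemma there are weights $\lambda_{ji}\ge0$ such that, with $\bar u_j=\sum_i\lambda_{ji}u_{ji}$,

$$\sum_j\bar u_j=0,\qquad\sum_{j,i}\lambda_{ji}c_{ji}=-1, \tag{9}$$

and $rV<1$. Here $V=\sum_j|\bar u_j|_1$, and $|\cdot|_1$ is the $\ell^1$ norm. Call family $j$ *active* if some $\lambda_{ji}$ is positive.

*Step 2: reducing the support.* Visit $j=1,\dots,d+1$ in turn, skipping a family if it is inactive when its turn comes.

When visiting $j$, treat its weights $\lambda_{ji}$ as free non-negative variables. For every other active family $k$, multiply all its current weights by a single variable $\theta_k\ge0$. Subject to the $d+1$ linear equations (9), minimize

$$\sum_{k\ne j}\theta_k|\bar u_k|_1,$$

where the $\bar u_k$ are the current vectors. The current weights are feasible and the objective is non-negative. So there is an optimal basic solution, which has at most $d+1$ positive variables. Adopt it.

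The optimal value is at most the old $V$. By (9), the new $|\bar u_j|_1$ is at most the optimal value. Thus $V$ at most doubles.

After this visit, the number of positive weights in family $j$ plus the number of other active families is at most $d+1$. Later visits only rescale family $j$ and never activate a family, so this inequality persists.

At the end, (9) still holds. Since $V$ has grown by a factor of at most $2^{d+1}$, we have

$$2\delta V<1.$$

If $p$ families are active, each has at most $d+2-p$ positive weights. By (9), $p\ge1$.

*Step 3: the contradiction.* For each active $j$, let $C_j$ be the intersection of its halfspaces with positive weight. We claim that some point $y$ is within distance $2\delta$ of all the $C_j$.

For $p=1$ this is clear, because $C_j$ is non-empty. For $p\ge2$, admissibility and (1) give

$$Q(C_j^\delta)>1-\gamma(d+2-p)\ge1-\max\{b,1/p\}.$$

If the maximum is $1/p$, the $p$ sets $C_j^\delta$ have a common point by the union bound. If the maximum is $b$, then $z_0$ is within $\delta$ of each $C_j^\delta$, and we take $y=z_0$. This proves the claim.

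Choose $y_j\in C_j$ with $|y_j-y|\le2\delta$. Summing over the active families and using (9),

$$-1=\sum_{j,i}\lambda_{ji}c_{ji}\ge\sum_j\langle\bar u_j,y_j\rangle=\sum_j\langle\bar u_j,y_j-y\rangle\ge-2\delta V>-1.$$

This contradiction proves the theorem. ∎

## References

[1] Z. Artstein, R.J.-B. Wets, Consistency of minimizers and the SLLN for stochastic programs, J. Convex Anal. 2 (1995) 1–17.

[2] E. Bierstone, P.D. Milman, $C^m$-norms on finite sets and $C^m$ extension criteria, Duke Math. J. 137 (2007) 1–18.

[3] A. Bücher, J. Segers, S. Volgushev, When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs, Ann. Statist. 42 (2014) 1598–1634.

[4] G. Claeskens, M. Hubert, L. Slaets, K. Vakili, Multivariate functional halfspace depth, J. Amer. Statist. Assoc. 109 (2014) 411–423.

[5] L. Devroye, L. Györfi, No empirical probability measure can converge in the total variation sense for all distributions, Ann. Statist. 18 (1990) 1496–1499.

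[6] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.

[7] D.L. Donoho, M. Gasko, Breakdown properties of location estimates based on halfspace depth and projected outlyingness, Ann. Statist. 20 (1992) 1803–1827.

[8] C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, Geom. Funct. Anal. 28 (2018) 1641–1705.

[9] I. Gijbels, S. Nagy, Consistency of non-integrated depths for functional data, J. Multivariate Anal. 140 (2015) 259–282.

[10] X. He, G. Wang, Convergence of depth contours for multivariate datasets, Ann. Statist. 25 (1997) 495–504.

[11] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[12] F. Jiang, G.K. Luli, K. O'Neill, On the shape fields finiteness principle, arXiv:2010.09827.

[13] J. Kuelbs, J. Zinn, Concerns with functional depth, ALEA Lat. Am. J. Probab. Math. Stat. 10 (2013) 831–855.

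[14] J. Kuelbs, J. Zinn, Half-region depth for stochastic processes, J. Multivariate Anal. 142 (2015) 86–105.

[15] S. López-Pintado, J. Romo, On the concept of depth for functional data, J. Amer. Statist. Assoc. 104 (2009) 718–734.

[16] S. López-Pintado, J. Romo, A half-region depth for functional data, Comput. Statist. Data Anal. 55 (2011) 1679–1695.

[17] I. Molchanov, S. Nagy, Depth based on translates of a convex body: geometry, floating bodies, and empirical theory, arXiv:2610.26108.

[18] K. Mosler, Y. Polyakova, General notions of depth for functional data, arXiv:1208.1981.

[19] S. Nagy, I. Gijbels, M. Omelka, D. Hlubinka, Integrated depth for functional data: statistical properties and consistency, ESAIM Probab. Stat. 20 (2016) 95–130.

[20] R. Rado, A theorem on general measure, J. London Math. Soc. 21 (1946) 291–300.
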